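# Counting the Flips: Exact Gradients through Hard Switches in Four Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator with hard switches has a discontinuous loss, and recent work trains such simulators by rerunning them with one switch flipped. Without threshold noise, the resulting update is in general not the gradient of any function. We ask how many runs per training window are needed for an update that is an exact gradient. For updates that choose their runs from the switch margins, we prove that a bounded $p$-th moment is possible if and only if at least $2^{\lfloor p\rfloor}$ runs are allowed. Bounded variance therefore takes exactly four runs, and four suffice for any number of switches and parameters. With a frozen random seed, the count falls to exactly $\lfloor p\rfloor+1$. The lower bounds are topological. Both are attained by RankFlip, which finds the switch histories nearest to the simulated one and interpolates their losses. On time-stepped simulators with latching switches, its variance is bounded uniformly in the time step, and it reproduces changes of the hard loss to first order. On the same class, the kernel-weighted update of EventFlip-Hard can diverge with the wrong sign.

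## 1 Introduction

Simulators of power grids, combustion, and excitable tissue contain switches that change the dynamics when a state variable reaches a threshold. When such a simulator has learnable parameters, its loss jumps wherever a switch changes value, and automatic differentiation misses these jumps.

EventFlip (Gao et al., 2026) measures a jump by flipping a near-threshold switch and rerunning the solver. Its noise-free variant, EventFlip-Hard, multiplies each measured difference by a Gaussian kernel of the switch margin. Gao et al. show that the integral of this update along a parameter path recovers the change of the loss, up to a truncation factor, as the kernel width tends to zero. At a positive width, however, the update can have nonzero circulation around a loop, so it has no objective function. Their randomized variant has an objective, but gives its gradient only in expectation over threshold noise.

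This raises a question about the flips themselves. *Can a fixed number of noise-free runs give an exact gradient, and how many are needed?* Summing over all near-threshold switch histories gives one, but there can be exponentially many such histories. With a fixed budget, the set of simulated histories must change as the parameters move, and each must lose its weight before it is dropped.

We show that this can be done, and that the budget determines how heavy the tails of the gradient must be. Our contributions are the following.

- **Formulation and Theory.** An exact noise-free gradient with a bounded $p$-th moment needs exactly $2^{\lfloor p\rfloor}$ runs. A frozen seed reduces this to exactly $\lfloor p\rfloor+1$, so removing the noise has an exponential price.
- **Method.** RankFlip attains both counts using ordinary flip branches. The same runs return the value of its objective, which differs from the hard loss by at most a few flip loss differences.
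- **Refinement Analysis.** For latching switches, four-run RankFlip remains consistent and has bounded variance as the time step tends to zero. EventFlip-Hard at a fixed width does not.

## 2 Related Work

**Gradients through switches.** Smoothed perturbation analysis and stochastic automatic differentiation estimate the gradient of an expectation from alternative trajectories (Gong and Ho, 1987; Arya et al., 2022). Boundary corrections serve the same purpose under input noise (Lee et al., 2018; Scheffler et al., 2026). These estimators are correct on average, whereas we require a gradient on each window. Gygax and Zenke (2024) show that the surrogate gradients of spiking networks are generally not gradients, and He and Wu (2026) rule out a universal single-sample pathwise estimator for discrete variables. Neither determines how many evaluations remove the obstruction. Saltation matrices (Kong et al., 2024) give event-time derivatives from an explicit model of each event.

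**Smoothing over control-flow paths.** Smooth interpretation caps the number of paths by merging them approximately (Chaudhuri and Solar-Lezama, 2010; Kreikemeyer and Andelfinger, 2023). The closest methods to ours evaluate every alternative within a fixed band, for programs (Christodoulou and Naumann, 2023), decision trees (Hazimeh et al., 2020), and expert routing (Tran Huu et al., 2026). Their worst-case cost is the total number of alternatives. Tran Huu et al. also estimate the volume near multiple ties, which is analogous to our condition (R2). We know of no earlier bound relating a cap on the runs to the moments of the gradient.

**Tools.** Weights that vanish at a ranked neighbor come from nearest-neighbor methods (Dudani, 1976; Nie et al., 2014). Our search is the ranking procedure of Lawler (1972), and our treatment of ties follows the selection derivatives of Bolte and Pauwels (2020). That topology limits the integrability of a gradient is classical for Sobolev maps (Bethuel, 1991), and our seeded lower bound is an instance of this phenomenon. The exponential bound additionally uses the tree structure of the switches.

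## 3 Method

### 3.1 Problem Formulation

We describe a simulator by a finite binary tree of depth $N$. An internal node $v$ is one switch evaluation together with all earlier switch values, and its children $v0$ and $v1$ are the two outcomes. A leaf $\beta$ is a *switch history*. Evaluations of a switch that has already latched are omitted. The parameters $\theta$ lie in an open set $\Theta\subset\mathbb R^d$, and the training window $x$ has distribution $\nu$. Each internal node has a margin $m_v(\theta;x)$ and each history has a loss $L_\beta(\theta;x)$, both computed with the switch values held fixed.

The *hard continuation* from a node repeatedly moves to $v1$ if $m_v\ge0$ and to $v0$ otherwise. From the root it gives the hard history $\beta^h$ and the hard loss $J_{\rm hard}=L_{\beta^h}$. The *flip loss difference* $\Delta_v$ is the loss of the hard continuation from $v1$ minus that from $v0$.

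A *run* follows one path from the root to a leaf, possibly forcing some switches. It returns the margins on the path, the loss, and their gradients. We write $v\prec\beta$ for a node on the path to $\beta$ and $\beta_v$ for the value taken there. The *cost* of a history is the largest margin that it overrides,

$$
c_\beta=\max\Bigl\{0,\ \max_{v\prec\beta}\,(1-2\beta_v)\,m_v\Bigr\}. \tag{1}
$$

We call a simulator *regular* if the following conditions hold.

- **(R1)** Margins and losses are measurable in $x$ and continuously differentiable in $\theta$, with $\|\nabla m_v\|\le C_m$ and $|L_\beta|,\|\nabla L_\beta\|\le C_L$.
- **(R2)** There is a constant $\Lambda$ such that, for all $\theta$, $j\ge1$, and $\varepsilon>0$, the probability that some history of cost at most $\varepsilon$ has at least $j$ margins in $[-\varepsilon,\varepsilon]$ is at most $(\Lambda\varepsilon)^j$.

Condition (R2) says that simultaneous threshold crossings are rare. By a union bound, it holds whenever every set of margins on a common history has a joint density bounded uniformly in $\theta$.

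**Updates.** An *$R$-run update* makes at most $R$ runs, all of cost at most a fixed width $\sigma$. It chooses their switch values from the margins and margin gradients seen so far, and returns

$$
g=\sum_{\beta}w_\beta\,\nabla L_\beta+\sum_v z_v\,\nabla m_v,\qquad \sum_\beta w_\beta=1. \tag{2}
$$

The sums range over the histories and nodes visited. The coefficients may be arbitrary Borel functions of everything the runs returned. The normalization excludes the zero update, and the width excludes differentiating one fixed history everywhere. A *seeded* update may also use a random seed, drawn independently of $x$ and held fixed as $\theta$ varies. Otherwise the update is *noise-free*.

An update is *exact* if, on every regular simulator and for almost every window and seed, $\theta\mapsto g$ is locally integrable and is the weak gradient of a function. A weak gradient accounts for all variation of that function, so no jumps can be omitted. An update has a *bounded $p$-th moment* if $\sup_\theta\mathbb E\|g\|^p<\infty$ on every regular simulator.

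### 3.2 Theoretical Foundation

Averaged over its sampled flips, the update of EventFlip-Hard is

$$
g_{\rm EF}=\nabla L_{\beta^h}+\sum_{v\prec\beta^h,\ |m_v|<\tau\sigma}\kappa_\sigma(m_v)\,\Delta_v\,\nabla m_v, \tag{3}
$$

where $\kappa_\sigma$ is the centered Gaussian density of width $\sigma$ and $\tau$ is a cutoff. One switch already shows that it is not exact. For margin $\theta_1$ and loss $\theta_2b$, it equals $(\kappa_\sigma(\theta_1)\theta_2,\,1)$ on $0<\theta_1<\tau\sigma$, and its curl is nonzero. Our main result gives the price of exactness.

> **Theorem 1 (Number of runs).** Let $p\ge1$.
>
> (a) An exact noise-free $R$-run update with a bounded $p$-th moment exists if and only if $R\ge2^{\lfloor p\rfloor}$.
>
> (b) An exact seeded $R$-run update with a bounded $p$-th moment exists if and only if $R\ge\lfloor p\rfloor+1$.

Sufficiency follows from Propositions 3 and 4 below. Necessity follows from the next statement, proved in Appendix A.4.

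> **Proposition 2 (Lower bounds).**
>
> (a) Let $k$ be an integer with $R<2^k$. Every exact noise-free $R$-run update has $\mathbb E\|g\|^k=\infty$ at some parameter of a regular simulator of depth $k$. The constants in (R1) and (R2) depend only on $k$.
>
> (b) Every exact seeded $R$-run update has $\mathbb E\|g\|^R=\infty$ at some parameter of a regular simulator.

Thus a bounded $k$-th moment on $k$ switches requires a budget large enough to run all $2^k$ histories. The same budget then suffices for any number of switches.

The proof uses the fact that an update with too few runs always gives some history zero weight. A fixed-point argument then finds, at every scale $r$, a cube of margins of side $r$ on which the gradient has average size at least of order $1/r$. A regular window distribution can give this cube probability of order $r^k$, because each history sees only $k$ of the margins. Every scale then contributes a constant to the $k$-th moment.

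### 3.3 RankFlip

Sort the costs of all histories as $0=c_{(1)}\le c_{(2)}\le\cdots$, with $c_{(i)}=\infty$ if there are fewer than $i$ histories. RankFlip uses the objective

$$
U=\frac{\sum_\beta(h-c_\beta)_+\,L_\beta}{\sum_\beta(h-c_\beta)_+},\qquad h=\min\{\sigma,\ c_{(R+1)}\}. \tag{4}
$$

At most $R$ histories have positive weight. Algorithm 1 in Appendix A.1 finds them, and also finds $h$, in at most $R$ runs. The first run is the hard history, and each later run is a flip branch of an earlier one.

Let $c_i$ and $L_i$ be the cost and loss of run $i$, and let $A=\sum_i(h-c_i)$. The update is

$$
g=\frac1A\sum_i(h-c_i)\,\nabla L_i+\frac1A\sum_i(L_i-U)\,(\nabla h-\nabla c_i). \tag{5}
$$

Each of $h$ and $c_i$ is a constant or a signed margin seen on a run, and is differentiated as such. When $h=0$, we set $U=J_{\rm hard}$ and $g=\nabla L_{\beta^h}$.

*RankFlip-Hard* applies this rule to the simulator as given. *RankFlip-Rand* first replaces each margin by $m_v-\sigma\xi_v$, where the $\xi_v$ are independent and uniform on $[-1,1]$. Its runs have cost at most $2\sigma$ in the original margins. The noise is attached to nodes and drawn only when needed, so different branches receive independent noise.

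Let $D$ be the largest difference between the losses of two runs. The runs are connected by at most $R-1$ flips, so $D$ is at most $R-1$ times the largest measured $|\Delta_v|$.

> **Proposition 3 (Moments).** Consider a regular simulator. For RankFlip-Hard, put $j=\lfloor\log_2R\rfloor+1$ and $\Lambda_*=\max\{\Lambda,1/\sigma\}$. For RankFlip-Rand, put $j=R$ and $\Lambda_*=\mathrm eN/\sigma$. At every $\theta$, almost surely $h>0$ and
>
> $$\|g\|\le C_L+\frac{2RC_mD}{h}.$$
>
> Moreover, $\mathbb E[h^{-p}]\le\frac{j}{j-p}\Lambda_*^p$ for $0<p<j$. Hence the $p$-th moment is bounded for all $p<j$.

> **Proposition 4 (Exactness).** For $R\ge2$, both variants are exact. Under (R1) alone, RankFlip-Hard satisfies
>
> $$\int_0^1g\cdot\dot\theta\,dt=U(\theta(1))-U(\theta(0)) \tag{6}$$
>
> along every continuously differentiable path on which $h>0$. This condition holds wherever no history of zero cost has more than $\lfloor\log_2R\rfloor$ zero margins. Finally, $|U-J_{\rm hard}|\le D$, and $U=J_{\rm hard}$ if the hard history has no margin in $(-\sigma,\sigma)$.

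The crossing conditions in Proposition 3 of Gao et al. allow at most one zero margin on each history of zero cost, so Eq. (6) covers all their paths. It holds at every width. Once $\sigma$ is below the absolute margins of the hard histories at the two endpoints, the integral equals the change of the hard loss, with no limit and no truncation factor.

## 4 Time-Step Refinement

### 4.1 Setup

Consider $I$ components that switch on permanently at thresholds $x_1,\dots,x_I$. We take $K\ge5$ steps of size $\delta=T/K$ from $u_0=0$ and $b_{-1}=0$,

$$
b_{n,i}=\max\{b_{n-1,i},\ \mathbf 1[u_{n,i}\ge x_i]\},\qquad u_{n+1}=u_n+\delta f_\theta(u_n,b_n). \tag{7}
$$

The margins are $u_{n,i}-x_i$ and the loss is $\ell(u_K)$. The state may have further coordinates, for example to accumulate a running loss.

We assume that $f$ and $\ell$ are continuously differentiable with bounded derivatives, and that $\|f\|\le F$. Each component approaches its threshold at a positive speed, meaning that $f_{\theta,i}(u,b)\ge a>0$ when $b_i=0$. The thresholds $x\in[0,1]^I$ have a bounded joint density. The components may otherwise interact arbitrarily.

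### 4.2 Main Results

> **Proposition 5 (Uniformity in the time step).** Fix $\sigma>0$. There is a constant $C$, independent of $\delta$, such that RankFlip-Hard with $R=4$ satisfies
>
> $$\sup_\theta\mathbb E\|g\|^2\le C,\qquad \sup_{\theta,x}|U-J_{\rm hard}|\le C\delta.$$
>
> The integral in Eq. (6) is therefore within $2C\delta$ of the change of the hard loss, however long the path.

> **Proposition 6 (Divergence of the kernel update).** There is a simulator of the form (7), with one component and one parameter, for which the following holds for all $\sigma,\tau>0$, all $\theta$, and all $x>0$. As $\delta\to0$, the hard loss converges to a function of $\theta$ with derivative at least $3/4$, while $\delta\,g_{\rm EF}$ converges to a negative number.

Appendix A.5 proves both statements. The kernel update counts one physical crossing once for every step spent in the band before it. This is compatible with the consistency result of Gao et al., which sends $\sigma$ to zero at fixed $\delta$, but it shows that their width must shrink with the time step. In RankFlip the level $h$ adapts by itself.

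## 5 Discussion and Conclusion

Four runs are necessary and sufficient for an exact noise-free gradient with bounded variance, and each further moment doubles the count. With a frozen seed, each further moment costs one run.

The lower bounds concern a hard cap on runs that are selected from margins, as in EventFlip. They do not cover selection from observed losses or a budget that holds only on average. RankFlip needs a backward pass through each run, and the constant in Proposition 5 can grow exponentially with the number of interacting components. We have not evaluated the method empirically.

## Appendix A: Theory and algorithm

Appendix A.1 gives the search. Appendices A.2 and A.3 prove Propositions 3 and 4, Appendix A.4 proves Proposition 2, and Appendix A.5 proves Propositions 5 and 6.

### A.1 Ranking the histories

> **Algorithm 1. One RankFlip update on one window.**
>
> 1. Put the root in a queue with key $0$.
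> 2. For $i=1,\dots,R$, while the queue contains a key below $\sigma$:
>    - Remove a node with the smallest key, and call that key $c_i$.
>    - Run the hard continuation from this node, and record its loss $L_i$.
>    - For each internal node $v$ of the continuation, insert the child $vb$ that was not taken, with key $\max\{c_i,(1-2b)m_v\}$.
> 3. Let $h$ be the minimum of $\sigma$ and the remaining keys. Return $U$ and $g$ from Eqs. (4) and (5).

Ties are resolved by a fixed order. At every stage, the subtrees below the queued nodes partition the histories not yet run. The key of a node is the cost of the path to it. Every history below the node costs at least that much, and its hard continuation costs exactly that much. The algorithm therefore runs histories in nondecreasing order of cost, and after $i$ runs the smallest key is $c_{(i+1)}$. Step 3 gives the value $h$ of Eq. (4). All histories that were run have cost at most $h$, and all others have cost at least $h$.

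### A.2 Branch counting and moments

*Proof of Proposition 3.* Suppose $h>0$. Since $c_1=0$, we have $A\ge h$. The first term of Eq. (5) is a convex combination of loss gradients. In the second, $|L_i-U|\le D$ and $\|\nabla h-\nabla c_i\|\le2C_m$. This gives the bound on $\|g\|$.

We next show that, for all $\varepsilon>0$,

$$
\Pr(h\le\varepsilon)\le(\Lambda_*\varepsilon)^j. \tag{A.1}
$$

This is trivial for $\varepsilon\ge\sigma$. For $\varepsilon<\sigma$, let $\mathcal T_\varepsilon$ be the union of the paths to histories of cost at most $\varepsilon$. An internal node of $\mathcal T_\varepsilon$ has both children in $\mathcal T_\varepsilon$ exactly when its margin lies in $[-\varepsilon,\varepsilon]$. Call such a node *branching*. If $h\le\varepsilon$, then $\mathcal T_\varepsilon$ has more than $R$ leaves.

For RankFlip-Hard, a tree with at most $j-1$ branching nodes on each path has at most $2^{j-1}\le R$ leaves. So some path of $\mathcal T_\varepsilon$ has $j$ branching nodes, and (R2) gives Eq. (A.1).

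For RankFlip-Rand, $\mathcal T_\varepsilon$ is formed from the perturbed margins and has at least $R$ branching nodes. Fix $x$ and explore its internal nodes depth first, revealing $\xi_v$ on arrival at $v$. Each visited node is branching with conditional probability at most $\varepsilon/\sigma$. The nodes visited up to the $R$-th branching node lie on at most $R$ paths, so there are at most $RN$ of them. The probability is therefore at most

$$
\binom{RN}{R}(\varepsilon/\sigma)^R\le(\mathrm eN\varepsilon/\sigma)^R.
$$

By Eq. (A.1), $h>0$ almost surely, and $Y=1/(\Lambda_*h)$ satisfies $\Pr(Y\ge t)\le t^{-j}$. Thus

$$
\mathbb EY^p\le1+\int_1^\infty p\,t^{p-1-j}\,dt=\frac{j}{j-p}.
$$

The last claim follows from $D\le2C_L$. ∎

### A.3 Exactness

*Proof of Proposition 4.* Fix the window and, if present, the seed. The costs are locally $C_m$-Lipschitz in $\theta$. Order statistics are $1$-Lipschitz in the maximum norm, so $h$ is also locally $C_m$-Lipschitz. Since $A\ge h$, the function $U$ is locally Lipschitz on the open set $\{h>0\}$.

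*Line integrals.* Let the *transcript* $s$ at $\theta$ record the histories run and which signed margin or constant supplies each of $c_i$ and $h$. There are finitely many transcripts. Holding $s$ fixed in $\sum_i(h-c_i)L_i/A$ defines a function $U_s$ that is continuously differentiable wherever its denominator is positive. At a point with transcript $s$ and $h>0$, we have $U=U_s$ and $g=\nabla U_s$.

Along a path with $h>0$, the function $t\mapsto U(\theta(t))$ is Lipschitz. Let $E_s$ be the set of times with transcript $s$. At any nonisolated point of $E_s$ where this function is differentiable, difference quotients within $E_s$ show that its derivative is $\nabla U_s\cdot\dot\theta=g\cdot\dot\theta$. Each $E_s$ has at most countably many isolated points, so this identity holds almost everywhere. Integrating gives Eq. (6). Applied along coordinate lines, it also shows that $g$ is the weak gradient of $U$ on $\{h>0\}$.

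*The set $h=0$.* For $R\ge2$, both variants have $j\ge2$, so $\sup_\theta\mathbb E[1/h]<\infty$. By Tonelli's theorem, $1/h$ is locally integrable in $\theta$ for almost every window and seed. Then $h>0$ almost everywhere and $g$ is locally integrable.

Put $\chi_\eta=\min\{1,(h/\eta-1)_+\}$. The function $\chi_\eta U$ is locally Lipschitz on $\Theta$, with weak gradient $\chi_\eta g+U\nabla\chi_\eta$. Almost everywhere,

$$
\|U\nabla\chi_\eta\|\le 2C_LC_m\,h^{-1}\,\mathbf 1[h\le2\eta].
$$

By dominated convergence, $\chi_\eta U$ and its gradient tend to $U$ and $g$ in $L^1_{\rm loc}$ as $\eta\to0$. Hence $g$ is the weak gradient of $U$ on $\Theta$.

*Remaining claims.* The sufficient condition for $h>0$ is the leaf count of Appendix A.2 with $\varepsilon=0$. Since $U$ is an average of run losses, one of which is $J_{\rm hard}$, we have $|U-J_{\rm hard}|\le D$. Every other history overrides a margin of the hard history. If all these margins have absolute value at least $\sigma$, every other history has zero weight. ∎

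### A.4 Lower bounds

Take a tree with $q$ internal nodes and $q+1>R$ leaves. Let $\Theta=(-1,1)^{2q+1}$ and $x\in\mathbb R^{2q+1}$. Give every margin and every loss its own coordinate,

$$
(m,\lambda)=\theta+x\in\mathbb R^q\times\mathbb R^{q+1},\qquad L_\beta=\lambda_\beta.
$$

All gradients are coordinate vectors. For a fixed seed, the update is therefore a Borel function $\Gamma(m,\lambda)=(z,w)$ that does not depend on $\nu$, where unvisited nodes and histories have coefficient zero. The set of histories run depends only on $m$.

Uniform distributions on cubes give regular simulators. Applying exactness to an exhausting sequence of cubes shows that, for almost every seed, $\Gamma$ is locally integrable and is a weak gradient near every point. Fix such a seed and define

$$
G(m)=\int_{[0,1]^{q+1}}\|\Gamma(m,\lambda)\|\,d\lambda,\qquad W=[-\sigma-2,\sigma+2]^q.
$$

The function $G$ is locally integrable.

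> **Lemma A.1 (A steep cube at every scale).** There is a constant $\gamma>0$, depending only on $q$, such that for each $r\in(0,1]$ some axis-parallel cube $Q\subset W$ of side $r$ satisfies $\int_QG\ge\gamma r^{q-1}$.

*Proof.* Fix a smooth probability density $\psi$ with compact support in $(0,1)^{q+1}$, and put $\bar w_\beta(m)=\int w_\beta(m,\lambda)\psi(\lambda)\,d\lambda$. Since $\Gamma$ is locally a gradient, $\partial w_\beta/\partial m_v=\partial z_v/\partial\lambda_\beta$ as distributions. Hence

$$
\frac{\partial\bar w_\beta}{\partial m_v}=-\int z_v\,\frac{\partial\psi}{\partial\lambda_\beta}\,d\lambda.
$$

The functions $\rho_\beta=|\bar w_\beta|$ thus belong to $W^{1,1}_{\rm loc}$, with $\|\nabla\rho_\beta\|\le C_qG$. They have three further properties:

1. $\sum_\beta\rho_\beta\ge1$, because $\sum_\beta w_\beta=1$.
2. At each $m$, some $\rho_\beta$ vanishes, because some history is not run.
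3. $\rho_\beta(m)=0$ whenever $c_\beta(m)>\sigma$.

Let $a_\beta(y)$ be the average of $\rho_\beta$ over the cube of side $r$ centered at $y$. It is continuous in $y$. Let $H_v(y)$ be the mean of $a_\beta(y)$ over the leaves below $v1$, minus its mean over the leaves below $v0$. By property 3, $H_v\ge0$ when $y_v=\sigma+1$, and $H_v\le0$ when $y_v=-\sigma-1$.

The Poincaré–Miranda theorem (Miranda, 1940) states that a continuous map from a $q$-dimensional cube to $\mathbb R^q$ with these signs on opposite faces has a zero. Let $y\in[-\sigma-1,\sigma+1]^q$ be a zero of $H$, and let $Q$ be its cube. Induction from the leaves to the root shows that all $a_\beta(y)$ are equal. By property 1, each is at least $1/(q+1)$.

By property 2, some $\rho_\beta$ vanishes on at least a fraction $1/(q+1)$ of $Q$. For this $\beta$, the $L^1$ Poincaré inequality on a cube gives

$$
\frac{r^q}{(q+1)^2}\le\int_Q|\rho_\beta-a_\beta(y)|\le C_q'\,r\int_Q\|\nabla\rho_\beta\|\le C_qC_q'\,r\int_QG. \qquad ∎
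$$

*Proof of Proposition 2(a).* Use the complete tree of depth $k$, so that $q=2^k-1$. Let $\pi_\beta:\mathbb R^q\to\mathbb R^k$ select the margins on history $\beta$.

*Choosing the scales.* Start with $r_1=1/2$. Given $r_i$, take a cube $Q_i$ from Lemma A.1. Since $G$ is integrable on $Q_i$, there is $\eta_i>0$ such that every subset of $Q_i$ of volume at most $\eta_i$ carries at most half of $\int_{Q_i}G$. Set $r_{i+1}=\min\{r_i/2,\ 2^{-k-1}\eta_i\}$. Once all cubes are chosen, define

$$
B_i=Q_i\setminus\bigcup_{l>i}\bigcup_\beta\pi_\beta^{-1}(\pi_\beta Q_l).
$$

The volume removed from $Q_i$ is at most $2^k\sum_{l>i}r_l^k\le2^{k+1}r_{i+1}\le\eta_i$. Hence $\int_{B_i}G\ge\frac\gamma2r_i^{q-1}$. For each $\beta$, the sets $\pi_\beta B_i$ are pairwise disjoint.

*The window distribution.* Let $\mu_0$ have density $\sum_ir_i^{k-q}\mathbf 1_{B_i}$. Its mass is at most $\sum_ir_i^k\le1$. Add a multiple of the uniform distribution on $[0,1]^q$ to obtain a probability measure $\mu$. Let $\nu$ be the product of $\mu$ and the uniform distribution on $[0,1]^{q+1}$.

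Consider $j$ margins on one history. The $i$-th term of $\mu_0$ contributes at most $r_i^{k-j}$ to their joint density. For $j<k$, these bounds sum to at most $1$. For $j=k$, each bound is $1$ and the contributions are concentrated on disjoint sets. The joint density under $\mu$ is therefore at most $2$, and changing $\theta$ only translates it. A union bound gives (R2) with $\Lambda=k2^{k+2}$. Condition (R1) holds with $C_m=1$ and $C_L=2$.

*The moment.* At $\theta=0$, Jensen's inequality, first in $\lambda$ and then on each $Q_i$, gives

$$
\mathbb E\|g\|^k\ge\int G^k\,d\mu_0\ge\sum_ir_i^k\Bigl(r_i^{-q}\int_{B_i}G\Bigr)^k\ge\sum_i(\gamma/2)^k=\infty. \qquad ∎
$$

Since $\nu$ has a density, each truncated moment $\mathbb E\min\{\|g\|^k,M\}$ is continuous in $\theta$. The full moment therefore also tends to infinity as $\theta\to0$, so discarding a null set of parameters does not remove the obstruction.

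*Proof of Proposition 2(b).* Take $q=R$, and let $\nu$ be uniform on $W\times[0,1]^{q+1}$. For almost every seed, Lemma A.1 and Hölder's inequality give arbitrarily small cubes $Q\subset W$ with $\int_QG^q\ge\gamma^q$. By absolute continuity of the integral, $G^q$ cannot be integrable on $W$. Jensen's inequality in $\lambda$ then gives $\mathbb E\|g\|^R=\infty$ at $\theta=0$. ∎

### A.5 Time-step refinement

*Proof of Proposition 5.* Constants $C$ below do not depend on $\delta$, $\theta$, $x$, or the history. A history is a list of firing steps $n_i\in\{0,\dots,K\}$, where $K$ means that the component never fires. For a fixed history the states do not depend on $x$, and the discrete Grönwall inequality gives (R1) uniformly in $\delta$.

*Step 1: histories of small cost have close losses.* Take two histories of cost at most $\varepsilon$, and mark the second by primes. Put $s_i=\min\{n_i,n_i'\}$, $d_i=\delta|n_i-n_i'|$, and $e_n=\|u_n-u_n'\|$. If $n_i<n_i'$, then

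$$
u_{n_i,i}\ge x_i-\varepsilon,\qquad u'_{n_i'-1,i}\le x_i+\varepsilon,\qquad u'_{n_i'-1,i}-u'_{n_i,i}\ge a(d_i-\delta).
$$

By this and symmetry, $d_i\le\delta+(2\varepsilon+e_{s_i})/a$ for every $i$. We also have $e_{n+1}\le(1+C\delta)e_n+2F\delta\,\mathbf 1[b_n\ne b_n']$, so $e_n\le C\sum_{i:s_i<n}d_i$. Induction over the components in increasing order of $s_i$ gives $d_i\le C(\varepsilon+\delta)$. The two losses therefore differ by at most $C(\varepsilon+\delta)$. In particular,

$$
D\le C(h+\delta). \tag{A.2}
$$

*Step 2: (R2) holds with $\Lambda=C/\delta$.* It suffices to treat $\varepsilon<a\delta/2$. Suppose that a given history has cost at most $\varepsilon$. If $1\le n_i\le K-1$, then $x_i$ lies in $[u_{n_i-1,i}-\varepsilon,\ u_{n_i,i}+\varepsilon]$, which has length at most $2F\delta$. For $n_i\in\{0,K\}$ we use the interval $[0,1]$. These length bounds sum over $n_i$ to at most $2FT+2$.

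Successive margins of component $i$ increase by more than $2\varepsilon$. So at most one lies in $[-\varepsilon,\varepsilon]$, and it occurs at step $n_i-1$ or $n_i$. In that case $x_i$ is confined to a set of length at most $4\varepsilon$. Thus $j$ small margins belong to $j$ distinct components. Summing over histories and choices of components bounds the probability in (R2) by

$$
C\binom Ij\bigl(4\varepsilon(K+1)\bigr)^j(2FT+2)^{I-j}\le(C\varepsilon/\delta)^j.
$$

Proposition 3 with $j=3$ and Eq. (A.2) now give $\mathbb E\|g\|^2\le C(1+\delta^2\,\mathbb E[h^{-2}])\le C$.

*Step 3: the objective.* The cost $c_{(2)}$ is the smallest absolute margin on the hard history. Let it occur at step $n$ in component $i$. Choose five consecutive steps in $\{0,\dots,K-1\}$ that include $n$. For each such step $n'$, force component $i$ to fire at $n'$ and decide all other switches by the hard rule.

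The states agree with the hard trajectory through step $\min\{n,n'\}$. Every overridden margin belongs to component $i$ and is within $4F\delta$ of its hard margin at step $n$. These five histories are distinct, so $h\le c_{(5)}\le c_{(2)}+4F\delta$. For $h>0$, each run other than the first therefore has weight at most $\min\{1,4F\delta/h\}$. By Eq. (A.2),

$$
|U-J_{\rm hard}|\le3\min\{1,4F\delta/h\}\cdot C(h+\delta)\le C\delta.
$$

For $h=0$ the difference is zero by definition. ∎

*Proof of Proposition 6.* Take $T=1$, $\Theta=(2,3)$, and $x$ uniform on $[0,1]$. Let the state have two coordinates, with $f_\theta(u,b)=(\theta,\ 1-b+\theta)$, and let the loss be the second coordinate. Put $t_*=x/\theta$. The switch fires at step $n_*=\lceil t_*/\delta\rceil$, so

$$
J_{\rm hard}=n_*\delta+\theta\longrightarrow x/\theta+\theta.
$$

The derivative of the limit is $1-x/\theta^2\ge3/4$.

The path gradient is $1$. At step $n\le n_*$, the margin is $\theta(n\delta-t_*)$ and its gradient is $n\delta$. The flip loss difference is $-(n_*-n)\delta$ for $n<n_*$ and $-\delta$ for $n=n_*$. After multiplication by $\delta$, Eq. (3) is a Riemann sum up to terms that vanish. Therefore

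$$
\delta\,g_{\rm EF}\longrightarrow-\int_0^{t_*}\mathbf 1[\theta(t_*-t)<\tau\sigma]\;\kappa_\sigma\bigl(\theta(t_*-t)\bigr)\,(t_*-t)\,t\,dt<0. \qquad ∎
$$
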